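# Sharp Approximation Bounds for Hyperplane Rounding on Complete Graphs with Positive Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the expected performance ratio of the Goemans–Williamson algorithm, in which one random hyperplane rounds an optimal solution of the semidefinite programming (SDP) relaxation with triangle inequalities. For complete graphs on $n$ vertices whose weights are positive and differ by a factor at most $L$, Xu and Zhang [16] proved a ratio of $\alpha+\Omega(1/(n^2L))$, where $\alpha=0.87856\cdots$. We improve this to $\alpha+\Omega(1/L)$ for every $n$. We also prove the matching upper bound $\alpha+O(1/L)$, for the worst optimal solution, whenever $L\ge2$ and $n\ge C\log L$, with $C$ an absolute constant. If $n\ge C\log^2L$, the bad optimal solution can be made unique. The lower bound does not need the triangle inequalities. It extends to the quadratic maximization problems for which [16] proves the ratio $\alpha$, provided that the off-diagonal entries of the cost matrix are nonzero and differ in magnitude by a factor at most $L$.

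**Key words:** max-cut, quadratic maximization, semidefinite programming relaxation, hyperplane rounding, performance ratio.

**AMS subject classification:** 90C20, 90C22, 90C27.

## 1 Introduction

Goemans and Williamson [8] showed that rounding the SDP relaxation of the max-cut problem by a random hyperplane yields, in expectation, at least $\alpha=0.87856\cdots$ times the optimum. Karloff [11] proved that this constant is exact for their algorithm, even when valid linear constraints are added; see also Alon, Sudakov and Zwick [1]. Khot, Kindler, Mossel and O'Donnell [12] showed that any larger constant is NP-hard to achieve under the Unique Games Conjecture, and an unconditional proof has been announced in [14].

A margin over $\alpha$ that depends on the instance is still possible. Feige, Karpinski and Langberg [6] obtained one on graphs of maximum degree $\Delta$ by adding a local improvement step. It was raised by Hsieh and Kothari [10], and then to $\Omega(1/(\Delta\log\Delta))$ by Buhai et al. [4]. Chang, Ghoshal and Lee [5] treat SDP solutions of small dimension. George, Louis and Paul [7] obtain a constant margin when a constant fraction of the edges can be packed into edge-disjoint triangles. Dense instances have approximation schemes [2].

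The closest work to ours is that of Xu and Zhang [16], who bound the margin of hyperplane rounding itself. They consider complete graphs with positive weights, and let $L$ be the ratio of the largest weight to the smallest. With the triangle inequalities added, their Theorem 4.2 gives a margin of about $3\cdot10^{-6}/(n^2L)$.

This paper determines the order of that margin. In Section 2 we remove the factor $n^2$, and carry the result over to quadratic maximization. We keep the convexity argument and the classification of vertex pairs from [16]. The new step is to average over a root vertex and to compare the relaxation with an actual cut. In Section 3 we construct weighted graphs with only $O(\log(1/\delta))$ vertices on which the ratio is at most $\alpha+\delta$. In Section 4 we conclude that the worst-case ratio is
$$\alpha+\Theta(1/L)\qquad\text{for } L\ge2,\ n\ge C\log L,$$
and show that some lower bound on $n$ is necessary here. All these results concern the expected value of a single hyperplane. We do not claim that $1/L$ is the best margin available to other algorithms.

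We write $\mathcal E(U)$ for the set of positive semidefinite matrices indexed by $U$ with unit diagonal. These are the Gram matrices of unit vectors $v_i$, $i\in U$. The subset $\mathcal M(U)$ consists of those satisfying the triangle inequalities, which we use in the form
$$|\langle v_i\pm v_j,v_k\rangle|\le 1\pm\langle v_i,v_j\rangle. \tag{1.1}$$
The set $\mathcal M(U)$ is convex and contains $\sigma\sigma^T$ for every sign vector $\sigma$. Condition (1.1) is preserved when vectors are repeated or negated, and when two mutually orthogonal families are united. The all-one matrix is $J$. The letters $c$ and $C$ denote positive absolute constants, whose values may change from line to line.

## 2 A dimension-free approximation bound

Let $n\ge2$, and let each pair $i<j$ have a weight $w_{ij}\ge0$ and a sign $s_{ij}\in\{-1,+1\}$. Consider
$$\mathrm{opt}=\max_{\sigma\in\{-1,+1\}^n}\ \frac12\sum_{i<j}w_{ij}(1+s_{ij}\sigma_i\sigma_j).$$
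The max-cut problem is the case where all $s_{ij}=-1$. In this section we assume that there are numbers $a_i>0$ with
$$a_ia_j\le w_{ij}\le L\,a_ia_j\qquad\text{for all }i<j. \tag{2.2}$$
The assumption of [16] is the special case in which all $a_i$ are equal.

For $X\in\mathcal E(\{1,\dots,n\})$ put $t_{ij}=-s_{ij}X_{ij}$. The value of $X$ in the relaxation, and the expected value of its hyperplane rounding [8], are
$$S(X)=\frac12\sum_{i<j}w_{ij}(1-t_{ij}),\qquad E(X)=\frac1\pi\sum_{i<j}w_{ij}\arccos t_{ij}.$$
Assume that $S(X)\ge\mathrm{opt}$. This holds for an optimal solution of the relaxation, whatever valid constraints have been added. Define
$$h(t)=\frac{2\arccos t}{\pi(1-t)},\qquad A=\frac1{2S(X)}\sum_{i<j}w_{ij}(1-t_{ij})t_{ij},\qquad V=\frac12\sum_{i<j}w_{ij}(1-t_{ij})(t_{ij}-A)^2.$$
By Lemma 3.1 of [16], $h''\ge0.44$ on $(-1,1)$, and $h$ attains its minimum $\alpha$ at a single point $-\rho$, where $\rho\approx0.689158$. Averaging the second-order lower bound for $h$ at $A$ gives, as in (4.17) of [16],
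$$E(X)\ge h(A)S(X)+0.22\,V. \tag{2.3}$$

It remains to bound $V$ from below. Put $\kappa=1/3$ if $X$ satisfies the triangle inequalities, and $\kappa=1/2$ otherwise.

**Lemma 2.1** *If $|X_{qi}|$, $|X_{qj}|$ and $|X_{ij}|$ all exceed $\kappa$, then $X_{qi}X_{qj}X_{ij}>0$.*

Proof:

This is clear if two indices coincide. Otherwise, if the product were negative, we could negate some of the three vectors so that all three inner products are below $-\kappa$. But their sum is at least $-3/2$, since $\|v_q+v_i+v_j\|^2\ge0$, and it is at least $-1$ under (1.1). □

**Lemma 2.2** *Let $0<\varepsilon\le0.1$ and $-1+2\varepsilon\le A<-\kappa-\varepsilon$. Then*
$$V\ge\frac{\varepsilon^3}{82L}\,S(X).$$

Proof:

Call a pair *typical* if $|t_{ij}-A|\le\varepsilon$. Such a pair has $-1+\varepsilon\le t_{ij}<-\kappa$. Call a pair *exceptional* if it is not typical and $t_{ij}<0.9$. Every pair that is not exceptional has $|X_{ij}|>\kappa$.

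Let $B$ be the sum of $a_ia_j$ over the exceptional pairs. Each of them contributes at least $0.05\,\varepsilon^2a_ia_j$ to $V$, so $B\le20V/\varepsilon^2$.

For a vertex $q$, let $N_q$ be the set of vertices forming an exceptional pair with $q$. Since $\sum_q a_q\sum_{i\in N_q}a_i=2B$, some $q$ satisfies
$$\Big(\sum_{i\in N_q}a_i\Big)\Big(\sum_{j=1}^n a_j\Big)\le2B.$$
Fix this $q$. We split the pairs into three groups.

First, the pairs that are not typical contribute at most $V/\varepsilon^2$ to $S(X)$.

Second, by (2.2), the typical pairs meeting $N_q$ have total weight at most $2LB$. They contribute at most $40LV/\varepsilon^2$.

Third, consider the typical pairs disjoint from $N_q$. Put $\sigma_i=\operatorname{sign}X_{qi}$ for $i\notin N_q$, and choose the other signs arbitrarily. By Lemma 2.1, each pair in this group has $\sigma_i\sigma_j=\operatorname{sign}X_{ij}=s_{ij}$. The total weight of the group is therefore at most $\mathrm{opt}\le S(X)$, and its contribution is at most $(1-\varepsilon/2)S(X)$.

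Adding the three contributions gives $\frac\varepsilon2S(X)\le41LV/\varepsilon^2$. □

**Theorem 2.3** *Suppose that (2.2) holds and $S(X)\ge\mathrm{opt}$. If $0<\varepsilon\le0.1$ and $-1+2\varepsilon\le A<-\kappa-\varepsilon$, then*
$$E(X)\ge\Big(h(A)+\frac{\varepsilon^3}{400L}\Big)S(X).$$
*For every value of $A$, with or without the triangle inequalities,*
$$E(X)\ge\Big(\alpha+\frac{2\cdot10^{-6}}{L}\Big)S(X).$$

Proof:

The first assertion follows from (2.3) and Lemma 2.2. With $\varepsilon=0.1$ it gives the second for $-0.8\le A<-0.6$. For all other $A$, convexity gives $h(A)\ge\min\{h(-0.8),h(-0.6)\}>0.881$. □

With the triangle inequalities and $\varepsilon=0.1$, the first assertion covers the interval $[-0.8,-0.5]$ on which Theorem 4.2 of [16] gains over $h(A)$. It is stronger than that theorem for every $n\ge2$. As $\varepsilon$ decreases, a gain is obtained for every $A\in(-1,-1/3)$. None is possible at $A=-1/3$, as the regular simplex for the unweighted graph $K_4$ shows.

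Condition (2.2) is invariant under diagonal scaling. This lets us treat
$$\begin{array}{lll}(QP)&\text{maximize}&x^TQx\\&\text{subject to}&(x_1^2,\dots,x_n^2)\in\mathcal F,\end{array}\qquad\begin{array}{lll}(R)&\text{maximize}&\langle Q,Z\rangle\\&\text{subject to}&\operatorname{diag}(Z)\in\mathcal F,\ Z\succeq0,\end{array}$$
where $\mathcal F$ is closed and convex. Suppose that the symmetric matrix $Q$ satisfies
$$\sum_iq_{ii}d_i^2\ge\sum_{i\ne j}|q_{ij}|d_id_j\qquad\text{for all }d\ge0. \tag{2.4}$$
This holds for positive semidefinite matrices with nonpositive off-diagonal entries. It is preserved by nonnegative combinations and by changes of sign of off-diagonal entries. Hence it holds for all the matrices in Theorems 2.9 and 2.10 of [16], where the ratio $\alpha$ is proved.

**Corollary 2.4** *Let $Q$ satisfy (2.4). Suppose that its off-diagonal entries are nonzero and differ in magnitude by a factor at most $L$. Then hyperplane rounding of any optimal solution $Z$ of $(R)$ gives a feasible point $x$ of $(QP)$ with*
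$$\mathbb E[x^TQx]\ge\Big(\alpha+\frac{2\cdot10^{-6}}L\Big)\langle Q,Z\rangle.$$

Proof:

Let $d_i=\sqrt{Z_{ii}}$, and discard the indices with $d_i=0$. The claim is trivial if fewer than two remain. Write $Z=DXD$, where $D$ is diagonal with entries $d_i$, and put $w_{ij}=|q_{ij}|d_id_j$ and $s_{ij}=\operatorname{sign}q_{ij}$. Then (2.2) holds with $a_i$ proportional to $d_i$.

Every positive semidefinite $Y$ with unit diagonal satisfies $\langle Q,DYD\rangle=K+4S(Y)$, where $K\ge0$ is the difference of the two sides of (2.4). Optimality of $Z$ therefore gives $S(X)\ge\mathrm{opt}$. The rounded point $x_i=d_i\sigma_i$ is feasible and has expected value $K+4E(X)$. Now apply Theorem 2.3. □

## 3 Small instances with ratio close to $\alpha$

From now on we consider the max-cut problem, so $t_{ij}=X_{ij}$. The relaxation is to maximize $S$ over $\mathcal M$.

As in Karloff's construction [11], we seek a graph whose relaxation is exact but also has an optimal solution with inner product near $-\rho$ on the edges. His graphs are highly symmetric and use a rational approximation of $\rho$. Ours is a chain of bounded blocks with geometrically decreasing weights, and all but two of its edges have inner product exactly $-\rho$.

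We need a gluing lemma. Its positive semidefinite part is the standard completion argument; see [9].

**Lemma 3.1** *Let $X'\in\mathcal M(U')$ and $X''\in\mathcal M(U'')$, where $U'\cap U''=\{a,b\}$ and $X'_{ab}=X''_{ab}\in(-1,1)$. Then some $X\in\mathcal M(U'\cup U'')$ extends both.*

Proof:

Represent both matrices by unit vectors sharing $v_a$ and $v_b$. Place the components of the two families orthogonal to $\operatorname{span}(v_a,v_b)$ in mutually orthogonal subspaces. If $v_k$ has projection $\lambda v_a+\lambda'v_b$ on this plane, then by (1.1)
$$|\lambda\pm\lambda'|=\frac{|\langle v_a\pm v_b,v_k\rangle|}{1\pm\langle v_a,v_b\rangle}\le1.$$
Thus $|\lambda|+|\lambda'|\le1$. If $i,j$ lie on one side and $k$ on the other, we may replace $v_k$ in (1.1) by its projection. The inequality then follows from the cases $k=a$ and $k=b$. □

Put
$$p=\frac{1-\rho}2=0.15542\cdots,\qquad r=1-6p=0.06747\cdots,\qquad f(z)=\frac1{z+r}.$$

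**Lemma 3.2** *There are numbers $x_j,y_j\in[3r,1)$ and integers $s_j,t_j\ge0$ with $s_j+t_j\le4$, for $j=1,2,\dots$, such that $y_1=3p$ and*
$$f(y_j)+f(x_j)+s_jf(1)+t_jf(5p)=\frac1{2r}, \tag{3.5}$$
$$x_j+y_{j+1}=1+p, \tag{3.6}$$
$$1\le f(x_j)\le1.3,\qquad1.8\le f(y_j)\le3.5. \tag{3.7}$$

Proof:

We have $f(3p)=1.873\cdots$, $f(1)=0.936\cdots$, $f(5p)=1.184\cdots$ and $1/(2r)=7.410\cdots$. To three decimals, the numbers $sf(1)+tf(5p)$ with $s+t\in\{3,4\}$ are
$$2.810,\ \ 3.058,\ \ 3.305,\ \ 3.552,\ \ 3.747,\ \ 3.994,\ \ 4.242,\ \ 4.489,\ \ 4.736.$$
Consecutive ones differ by less than $0.25$.

Suppose that $1.8\le f(y_j)\le3.5$. Then $T=1/(2r)-f(y_j)$ lies in $[3.91,5.62]$, so one of the nine numbers lies in $[T-1.3,\,T-1]$. It determines $s_j$ and $t_j$, and (3.5) then defines $x_j$ with $1\le f(x_j)\le1.3$. Hence $0.701\le x_j\le0.933$. Equation (3.6) defines $y_{j+1}\in[0.222,0.455]$. This number exceeds $3r$ and satisfies (3.7). □

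Fix $k\ge1$. The construction has four steps.

**Step 1: blocks and links.** For $1\le j\le k$, the *block* $B_j$ is a disjoint union of *cells*. Each cell $e$ has one or two vertices and a parameter $z_e$. The cells are:

- the pair $\{a_{j-1},c_{j-1}\}$, with parameter $y_j$;
- the pair $\{a_j,b_j\}$, with parameter $x_j$;
- $s_j$ single vertices, with parameter $1$;
- $t_j$ further pairs, with parameter $5p$.

The blocks are disjoint, except that $B_j$ and $B_{j+1}$ share $a_j$. Define a matrix $G$ with unit diagonal on each block. Set $G_{uv}=2z_e-1$ if $\{u,v\}$ is the cell $e$, and $G_{uv}=-r$ if $u$ and $v$ lie in different cells.

For $1\le j<k$, the *link* is the triple $(a_j,b_j,c_j)$. On it, let $G$ be the second-moment matrix of the random sign vector taking the values
$$(1,1,1),\qquad(1,-1,1),\qquad(1,1,-1)$$
with probabilities $p$, $1-x_j$ and $1-y_{j+1}$. These sum to one by (3.6). This matrix agrees with the adjacent blocks on $\{a_j,b_j\}$ and $\{a_j,c_j\}$, and
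$$G_{b_jc_j}=2p-1=-\rho,\qquad1-G_{a_jb_j}-G_{a_jc_j}+G_{b_jc_j}=0. \tag{3.8}$$

We claim that on every block and every link, both matrices
$$G^\pm=\frac{G\pm rJ}{1\pm r}$$
belong to $\mathcal M$. On a link they are convex combinations of matrices $\sigma\sigma^T$, because $p>r$.

On a block, a vector of sum zero supported on a two-vertex cell $e$ is an eigenvector of $G\pm rJ$, with eigenvalue $2-2z_e\ge0$. The orthogonal complement of these vectors consists of the vectors $\xi$ constant on cells. If $\xi_e$ denotes the sum of $\xi$ over $e$, then
$$\xi^T(G-rJ)\xi=\sum_e(z_e+r)\xi_e^2-2r\Big(\sum_e\xi_e\Big)^2\ge0 \tag{3.9}$$
by Cauchy–Schwarz and (3.5). Equality holds when $\xi_e=f(z_e)$ for all $e$. So $G-rJ\succeq0$, and hence also $G+rJ\succeq0$.

The entries of $G^+$ between different cells vanish, so $G^+$ satisfies (1.1). Those of $G^-$ equal $-2r/(1-r)\in(-1/3,0)$, which settles the triples from three different cells. For a two-vertex cell $e$ and a third vertex, (1.1) reduces to $4r\le2z_e-2r$. This holds since $z_e\ge3r$, and the claim follows.

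**Step 2: doubling.** Let $U$ be the union of the blocks. Glue the blocks and links in order using Lemma 3.1. This gives $X^+,X^-\in\mathcal M(U)$ extending $G^+$ and $G^-$. Take a disjoint copy $\hat U$ of $U$, and define
$$X=\frac{1-r}2\begin{pmatrix}X^-&X^-\\X^-&X^-\end{pmatrix}+\frac{1+r}2\begin{pmatrix}X^+&-X^+\\-X^+&X^+\end{pmatrix}\in\mathcal M(U\cup\hat U).$$
For $u,v$ in a common block or link, possibly equal,
$$X_{uv}=X_{\hat u\hat v}=G_{uv},\qquad X_{u\hat v}=-r.$$
Let $\sigma$ be the sign vector that is $+1$ on $U$ and $-1$ on $\hat U$.

**Step 3: a certificate of optimality.** Let $\xi^{(j)}$ be the vector supported on $B_j\cup\hat B_j$ that has the value $f(z_e)/|e|$ on each cell $e$ and on its copy. Put
$$\tau_1=1,\qquad\tau_{j+1}=\tau_j\frac{f(x_j)^2}{f(y_{j+1})^2},\qquad\lambda_j=\frac12\tau_jf(x_j)^2.$$
By (3.7), $\tau_j\le(9/16)^{j-1}$. For $Y\in\mathcal M(U\cup\hat U)$ define
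$$\Phi(Y)=\sum_{j=1}^k\tau_j\,\xi^{(j)T}Y\xi^{(j)}+\sum_{j=1}^{k-1}\lambda_j\big(T_j(Y)+\hat T_j(Y)\big).$$
Here $T_j(Y)=1-Y_{a_jb_j}-Y_{a_jc_j}+Y_{b_jc_j}$, and $\hat T_j$ is the same expression on the copy. Every term is nonnegative. Every term vanishes at $\sigma\sigma^T$. Every term also vanishes at $X$, by (3.8) and the equality case of (3.9).

Write $\Phi(Y)=\mathrm{const}+\sum_{\{u,v\}}\omega_{uv}Y_{uv}$. For $j<k$, the quadratic terms give both $Y_{a_jb_j}$ and $Y_{a_jc_j}$ the coefficient $\lambda_j$, and $T_j$ cancels it. The same happens on the copy. All other coefficients are nonnegative. The pairs with $\omega_{uv}>0$ are of two kinds:

- the pair $\{a_k,b_k\}$ and its copy, each of weight $\lambda_k\le\tau_k$;
- pairs with $X_{uv}=2mp-1$ for some $m\in\{1,3,5\}$.

For the second kind, note that $-r=6p-1$ and $y_1=3p$.

**Step 4: subdivision.** Replace each pair $\{u,v\}$ of the second kind with $m\in\{3,5\}$ by a path of $m$ edges, each of weight $\omega_{uv}$. Add to $\Phi$ the term
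$$\omega_{uv}\Big(\sum_{e\in\text{path}}(1+Y_e)-(1+Y_{uv})\Big). \tag{3.13}$$
This term is nonnegative on $\mathcal M$. To see it, negate every second vector along the path, and apply the triangle inequality for the distance $1-\langle\cdot,\cdot\rangle$.

Consider the following random cut of the path. With probability $mp$, one uniformly chosen edge is left uncut and all the others are cut. Otherwise, all edges are cut. Its second-moment matrix has the entry $2p-1=-\rho$ on each edge and $2mp-1$ on $\{u,v\}$. Attach this matrix to $X$ by Lemma 3.1. Extend $\sigma$ so that at most one edge of the path is uncut. Then (3.13) vanishes at both extensions.

Let $H_k$ be the resulting weighted graph. We summarize its properties.

**Theorem 3.3** *For every $k\ge1$ there are a graph $H_k$ with positive edge weights $\omega_{uv}$ and a matrix $X\in\mathcal M$ with the following properties.*

1. *$X$ is optimal for the relaxation with triangle inequalities, and $S(X)=\mathrm{opt}$.*
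2. *$X_{uv}=-\rho$ on all edges but two, and these two have weight at most $(9/16)^{k-1}$ each.*
3. *The vertices have levels $\ell(v)\in\{1,\dots,k\}$, with at most $C$ vertices on each level, such that $\omega_{uv}\le C(3/4)^{\ell(u)+\ell(v)}$. The total weight is at least $1/2$.*

*In particular, $H_k$ has $O(k)$ vertices and $E(X)\le\big(\alpha+8(9/16)^{k-1}\big)\mathrm{opt}$.*

Proof:

We have $\Phi=\mathrm{const}-2S$. This function is nonnegative on $\mathcal M$ and vanishes at $X$ and at $\sigma\sigma^T$, which proves the first property. The second holds by construction.

Give each vertex of $U\cup\hat U$ the least $j$ for which it lies in $B_j\cup\hat B_j$. Give the interior vertices of a path the least $j$ for which both ends lie in $B_j\cup\hat B_j$. Blocks have bounded size, and the nonzero entries of $\xi^{(j)}$ lie in $[1/2,2]$. So each edge has weight at most $C\tau_j$ for some $j$ such that its ends have level at most $j+1$. The first block contributes an edge of weight at least $1/2$. This proves the third property.

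Finally, put
$$\gamma(t)=\frac{\arccos t}\pi-\alpha\,\frac{1-t}2.$$
This function takes values in $[0,1]$ and vanishes exactly at $t=-\rho$ and $t=1$. Hence $E(X)-\alpha S(X)=\sum\omega_{uv}\gamma(X_{uv})\le2(9/16)^{k-1}$. Also $\mathrm{opt}\ge1/4$, since a maximum cut contains at least half of the total weight. □

## 4 The worst case for the max-cut problem

Let $\alpha(n,L)$ be the infimum of $E(X)/\mathrm{opt}$ over all complete graphs on $n$ vertices with positive weights of ratio at most $L$, and over all optimal solutions $X$ of the relaxation with triangle inequalities.

To bound it from above we must turn $H_k$ into a complete graph with comparable weights. The geometric decay in Theorem 3.3 allows this at the cost of a constant factor only.

**Theorem 4.1** *There is an absolute constant $C$ such that the following hold.*

(a) *For all $n\ge2$ and $L\ge1$, we have $\alpha(n,L)\ge\alpha+2\cdot10^{-6}/L$.*

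(b) *For all $L\ge2$ and $n\ge C\log L$, we have $\alpha(n,L)\le\alpha+C/L$.*

(c) *If moreover $n\ge C\log^2L$, the bound in (b) is achieved by an instance whose relaxation has a unique optimal solution.*

Proof:

Part (a) follows from Theorem 2.3.

*Part (b).* Take $k=\lceil2\ln L\rceil$, so that $(9/16)^{k-1}\le2/L$. Take two disjoint copies of $H_k$, and replace each vertex $v$ by
$$m_v=\big\lceil c\,n\,(3/4)^{\ell(v)}\big\rceil$$
twins. If $c$ is small enough and $n\ge Ck$, this uses at most $n/2$ vertices. Add further vertices to reach $n$.

Give each pair consisting of a twin of $u$ and a twin of $v$, in the same copy, the weight $w'=\omega_{uv}/(m_um_v)$. Give all other pairs $w'=0$. By Theorem 3.3,
$$\max w'\le C/n^2,\qquad\sum w'\ge1.$$
The weights of our instance are
$$w=1+\Lambda w',\qquad\Lambda=\frac{L-1}{2\max w'}\ge c\,Ln^2.$$
They lie in $[1,(L+1)/2]$.

We next assign vectors. The twins in the first copy receive the vectors of $X$, and those in the second copy receive their negatives. If $n$ is odd, five of the remaining vertices receive a regular simplex in an orthogonal subspace. All other vertices are filled with antipodal pairs of vectors already used. The Gram matrix $\tilde X$ lies in $\mathcal M$, and the $n$ vectors sum to zero.

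The matrix $\tilde X$ is optimal for the weights $w'$. Indeed, the value of any feasible matrix is the average of its values on the copies of $H_k$ obtained by choosing one twin of each vertex at random. It is also optimal for unit weights, whose objective is $(n^2-\|\sum_iv_i\|^2)/4$. Hence it is optimal for $w$.

Use an optimal cut of $H_k$ on the first copy and its negative on the second, and split the remaining vertices as evenly as possible. This shows that $\mathrm{opt}\ge S(\tilde X)-1/4$. We also have $\mathrm{opt}\ge\Lambda/2$, and
$$E(\tilde X)-\alpha S(\tilde X)=\sum_{i<j}w_{ij}\gamma(\tilde X_{ij})\le\frac{n^2}2+\frac{8\Lambda}L.$$
Therefore
$$\frac{E(\tilde X)}{\mathrm{opt}}\le\alpha+\frac{2n^2}\Lambda+\frac{16}L\le\alpha+\frac CL.$$

*Part (c).* We make $\tilde X$ an exposed point, using the criterion of Li and Tam [13] for extreme correlation matrices. Choose $d=O(k)$ so large that $\mathbb R^d$ contains the vectors used above, and also contains $N=d(2d+1)$ unit vectors with pairwise inner products less than $1/4$ in absolute value. Random unit vectors have the latter property for large $d$.

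Place the old vectors in $\mathbb R^d\oplus0$ and the $N$ new ones in $0\oplus\mathbb R^d$. Consider a triple that includes a new vector and has no two vectors equal up to sign. It satisfies (1.1) strictly. We may therefore perturb the new unit vectors slightly and keep (1.1). For a generic perturbation $u_1,\dots,u_N$, the matrices $u_iu_i^T$ form a basis of the symmetric $2d\times2d$ matrices.

Since $n\ge C\log^2L$, we can use $\pm u_1,\dots,\pm u_N$ for $N$ of the filling pairs. The argument for (b) is unchanged. Now $\tilde X=W^TW$, where the $2d\times n$ matrix $W$ has full row rank. Let $\Pi$ be the orthogonal projection onto $\ker W$.

Every feasible $Y$ has $\langle\Pi,Y\rangle\ge0$. If equality holds, then $Y=W^TMW$ for a symmetric $M$. The diagonal constraints give $u_i^TMu_i=1=u_i^Tu_i$ for all $i$, so $M=I$ and $Y=\tilde X$.

Replace $w_{ij}$ by $w_{ij}+\delta\,\Pi_{ij}$, with $\delta>0$. This changes the objective by a constant minus $\frac\delta4\langle\Pi,Y\rangle$, so $\tilde X$ becomes the unique optimal solution. For small $\delta$ the weights stay positive with ratio at most $L$, and the performance ratio changes by less than $1/L$. □

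Part (b) cannot hold for a fixed $n$ and all $L$. The reason is that $\rho$ is transcendental.

**Proposition 4.2** *For every $n\ge2$ there is $\delta_n>0$ with the following property. For all nonnegative weights on $n$ vertices, not all zero, every optimal solution $X$ of the max-cut relaxation with triangle inequalities satisfies $E(X)\ge(\alpha+\delta_n)S(X)$.*

Proof:

Normalize the total weight to one. The pairs $(w,X)$ with $X$ optimal for $w$ form a compact set, on which $S(X)\ge1/2$. If the claim fails, some such pair has $E(X)=\alpha S(X)$. The edges of positive weight then split into a nonempty set $F_1$ on which $X_{ij}=-\rho$, and a set $F_2$ on which $X_{ij}=1$.

Let $T$ be the set of numbers $t$ for which some nonnegative weights with support $F_1\cup F_2$ have an optimal solution equal to $t$ on $F_1$ and to $1$ on $F_2$. If $t<t'$ both belonged to $T$, the solution for $t$ would beat the solution for $t'$ under the weights for $t'$. So $T=\{-\rho\}$. The set $T$ is defined by a first-order formula over the reals with rational coefficients. By the Tarski–Seidenberg theorem [15], $\rho$ is algebraic.

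Write $-\rho=\cos\theta$ with $0<\theta<\pi$. The equation $h'(-\rho)=0$ reads $\theta=\tan(\theta/2)$. So $\theta\ne0$ and $e^{\mathrm i\theta}$ are both algebraic. This contradicts the Hermite–Lindemann theorem [3]. □

In summary, on complete graphs with weight ratio at most $L$, the worst-case expected ratio of the Goemans–Williamson algorithm with triangle inequalities is $\alpha+\Theta(1/L)$ for $L\ge2$ and $n\ge C\log L$. The margin tends to zero only if both $n$ and $L$ grow. We do not know its order when $n$ is much smaller than $\log L$. Nor do we know whether $1/L$ remains the right order when further valid inequalities are added, since our upper bound is proved for the triangle inequalities only.

## References

[1] N. Alon, B. Sudakov and U. Zwick, Constructing worst case instances for semidefinite programming based approximation algorithms, *SIAM Journal on Discrete Mathematics*, 2001 (15): 58–72.

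[2] S. Arora, D. Karger and M. Karpinski, Polynomial time approximation schemes for dense instances of NP-hard problems, *Journal of Computer and System Sciences*, 1999 (58): 193–210.

[3] A. Baker, *Transcendental Number Theory*, Cambridge University Press, 1975.

[4] R.-D. Buhai, S. Ghoshal, N. Huang, P. Kothari, E. Lee, K. Makarychev and Y. Makarychev, Optimal algorithms and hardness for Max-Cut in bounded degree graphs, arXiv:2610.27216, 2026.

[5] H.-C. Chang, S. Ghoshal and E. Lee, Max Cut with small-dimensional SDP solutions, arXiv:2604.13971, 2026.

[6] U. Feige, M. Karpinski and M. Langberg, Improved approximation of max-cut on graphs of bounded degree, *Journal of Algorithms*, 2002 (43): 201–219.

[7] F. George, A. Louis and R. Paul, Triangles improve 0.878 approximation for Maxcut, in *APPROX/RANDOM 2025*, LIPIcs 353, Article 27.

[8] M.X. Goemans and D.P. Williamson, Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming, *Journal of the ACM*, 1995 (42): 1115–1145.

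[9] R. Grone, C.R. Johnson, E.M. Sá and H. Wolkowicz, Positive definite completions of partial Hermitian matrices, *Linear Algebra and its Applications*, 1984 (58): 109–124.

[10] J.-T. Hsieh and P.K. Kothari, Approximating Max-Cut on bounded degree graphs: tighter analysis of the FKL algorithm, arXiv:2206.09204, 2022.

[11] H. Karloff, How good is the Goemans–Williamson MAX CUT algorithm? *SIAM Journal on Computing*, 1999 (29): 336–350.

[12] S. Khot, G. Kindler, E. Mossel and R. O'Donnell, Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM Journal on Computing*, 2007 (37): 319–357.

[13] C.-K. Li and B.-S. Tam, A note on extreme correlation matrices, *SIAM Journal on Matrix Analysis and Applications*, 1994 (15): 903–908.

[14] OpenAI, A direct proof of optimal Max-Cut hardness, preprint, 2026.

[15] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*, University of California Press, 1951.

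[16] D. Xu and S. Zhang, Approximation bounds for quadratic maximization with semidefinite programming relaxation, preprint, December 2002.
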